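# Optimal estimation of a smooth mean residual life function at every age

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how accurately a smooth mean residual life function can be estimated at any given age. The function is assumed to agree, on the support, with a curve whose slope and $p$th derivative obey given bounds, the second bound being of constant order locally. The data may be right censored, subject to a regularity condition that allows heavy censoring and a closing date. We construct a finite-sample confidence interval for the curve and bound its length by the value of a convex program depending on the underlying law. At each law in the interior of the model, no valid interval does better by more than a constant factor. Explicit optimal rates follow near an unknown endpoint, beyond the largest observation, under infinite variance and under limited follow-up.

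*MSC:* Primary 62G05; Secondary 62G15, 62G32, 62N02

*Keywords:* Mean residual life function; Mean excess function; Modulus of continuity; Censoring; Extrapolation

## 1. Introduction

Consider a lifetime $X\ge0$ with finite mean, distribution function $F$, survival function $\bar F=1-F$ and right endpoint $U\le\infty$. Its mean residual life (MRL) function is

$$
e(x)=E(X-x\mid X>x)=\frac1{\bar F(x)}\int_x^\infty\bar F(t)\,dt,\qquad 0\le x<U,
$$

with $e(x)=0$ for $x\ge U$. The empirical version of $e$ was studied by Yang (1978), Csörgő and Zitikis (1996) and Hall and Wellner (2017). For smoothed versions, see Chaubey and Sen (1999) and Fauzi and Maesono (2020). Abdous and Berred (2005) treated $e$ as a smooth function in its own right and estimated it by local linear fitting. They found that large ages remained difficult, and suggested semiparametric methods. Their work raises a basic question: at which ages, and by how much, does the smoothness of $e$ make it easier to estimate?

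Extreme value theory treats some neighbouring problems. Hall (1982) estimated a finite endpoint, and Hall and Welsh (1984) found optimal rates for the tail index. For Pareto-type tails, Peng (2001) and, under censoring, Soltane et al. (2015) obtained asymptotically normal estimators of $e(0)$ where the usual central limit theorem fails. We know of no matching upper and lower bounds for $e(x)$ across ages. The purpose of this paper is to give such bounds, law by law and in finite samples.

Fix $K\ge4$, an integer $p\ge2$ and a locally bounded measurable function $L\ge0$. Let $\mathcal M=\mathcal M(K,p,L)$ be the set of curves $m$ on $[0,\infty)$ such that

$$
m(0)>0,\qquad K^{-1}\le 1+m'\le K,\qquad |m^{(p)}|\le L\quad\text{a.e.}\tag{1.1}
$$

Throughout, a bound on a $p$th derivative includes local absolute continuity of the $(p-1)$th. Let $U=U_m$ be the first zero of $m$, possibly infinite. By the inversion formula (Hall and Wellner, 1981), the law with hazard rate $\lambda=(1+m')/m$ on $[0,U)$ has endpoint $U$, and

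$$
e(x)=m(x),\qquad 0\le x<U.
$$

Its cumulative hazard is denoted by $\Lambda=\Lambda_m$. We estimate $m(x)$, without knowing $U$ or assuming a domain of attraction. The case $p=2$, $L=0$ gives generalized Pareto laws. All five laws in Table 1 of Abdous and Berred satisfy the slope condition for some $K$ when age is counted from an interior point of the support.

We observe $n$ independent copies of $Z=\min(X,C)$ and $\Delta=1_{[X\le C]}$. The censoring time $C\le\infty$ is independent of $X$ and has an unknown law. Fix $0<\delta\le1/8$ and put

$$
\nu=n/\log(1/\delta).
$$

Our estimator corrects a pilot curve by a weighted residual of the equation $m\,d\Lambda=(1+m')\,dt$. It involves an integer $k$ and a number $A$, both depending only on $K$ and fixed in Section 5. Take two disjoint groups of $N$ observations. For group $i$, let $Y_i(t)$ be the number of $Z$'s that are at least $t$, and let $\hat\Lambda_i$ be the Nelson–Aalen estimator. Let $T$ be the $2k$th largest $Z$ in group 1, and choose any $f_0$ in

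$$
\mathcal C=\{f\in\mathcal M:\ U_f>T,\ |\Lambda_f-\hat\Lambda_1|\le Y_1^{-1/4}\text{ on }[0,T]\}.
$$

Divide $(0,T]$ into $\ell=\lceil\int_0^Tdt/f_0\rceil$ intervals $I_j=(t_{j-1},t_j]$ of equal $dt/f_0$-measure, and set $s_j=f_0(t_j)Y_1(t_j)^{-1/2}$. For a left-continuous weight $\varphi$ of bounded variation, define

$$
\|\varphi\|^2=\sum_js_j^2\{|\varphi(t_j)|+\operatorname{TV}(\varphi;I_j)\}^2,
$$

$$
\Phi_i(f,\varphi)=f(x)+\int_0^T\varphi\,\{f\,d\hat\Lambda_i-(1+f')\,dt\},
$$

$$
R(\varphi)=\|\varphi\|+\sup_{f,\tilde f\in\mathcal C}|\Phi_1(f,\varphi)-\Phi_1(\tilde f,\varphi)|,
$$

where TV denotes total variation. Choose $\hat\varphi$ from group 1 with $R(\hat\varphi)\le2\inf R$, and form the interval

$$
\Phi_2(f_0,\hat\varphi)\pm A\,R(\hat\varphi).\tag{1.2}
$$

Choices are made measurably, and the interval is $\mathbb R$ if a step cannot be carried out.

Finally, let $M$ be the least odd integer with $M\ge4\log(1/\delta)$, and take $N=\lfloor n/(2M)\rfloor$. Compute (1.2) on $M$ disjoint pairs of groups. The medians of the left and of the right endpoints define an interval $\mathcal I_n(x)$. Our estimator $\hat e_n(x)$ is its midpoint, or $0$ if it is unbounded.

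Several ingredients have precedents. The estimating equation is used in MRL regression by Chen and Cheng (2005). Choosing weights by worst-case bias and variance follows Donoho (1994), and Hirshberg and Wager (2021) use such weights to correct a pilot. The median device goes back to Nemirovsky and Yudin (1983). Our benchmark is a local modulus of continuity in the spirit of Donoho and Liu (1991) and Cai and Low (2015). For law-by-law bounds on means and locations, see Dang et al. (2023) and Compton and Valiant (2025).

The general attainment theorems for linear functionals on convex sets of laws (Donoho and Liu, 1991; Polyanskiy and Wu, 2019) do not apply here. The laws satisfying (1.1) do not in general form a convex set, and the operator to be inverted contains the unknown hazard rate.

Section 2 states the upper and lower bounds. Section 3 deals with an unknown size of $L$, and Section 4 computes explicit rates. Section 5 contains the proofs.

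## 2. Finite-sample properties of $\hat e_n(x)$

Put $H(t)=P(Z\ge t)$ and, for $\nu\ge1$, $\tau_\nu=\sup\{t:H(t)\ge1/\nu\}$. Then

$$
H(\tau_\nu)\ge1/\nu\ge P(Z>\tau_\nu),\qquad \tau_\nu<U.
$$

On $[0,U)$, define

$$
\sigma(t)=\int_0^t\frac{ds}{m(s)},\qquad Dg=g'-\lambda g.
$$

We use two conditions.

**(R)** $F(\tau_\nu)\ge1/K$, and $H(t)/H(s)\ge K^{-1}\{\bar F(t)/\bar F(s)\}^K$ for $0\le s\le t\le\tau_\nu$.

**(S)** $L(t)\le KL(s)$ whenever $s,t<U$ and $|\sigma(t)-\sigma(s)|\le1$.

For $\nu\ge4K$, condition (R) holds for uncensored data. It also holds if the censoring hazard is at most $(K-1)\lambda$, with or without a closing date $t_*$ such that $F(t_*)\ge1/K$. It excludes censoring hazards of larger order than $\lambda$ over long stretches of cumulative censoring hazard. Condition (S) holds for every constant $L$.

Let $\mathcal A_\nu$ be the convex symmetric set of functions $g$ on $[0,\infty)$ satisfying

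$$
|g^{(p)}|\le L,\qquad |g'|\le1,\qquad |g|\le m\text{ on }[0,\tau_\nu],\qquad
\nu\int_0^{\tau_\nu}(Dg)^2H\,d\sigma\le1.
$$

The attainable accuracy at age $x$ is

$$
\omega_\nu(x)=\sup\{g(x):g\in\mathcal A_\nu\}.
$$

**Theorem 2.1.** *There are constants $\nu_0=\nu_0(K)\ge4K$ and $A_1=A_1(K,p)$ with the following property. Let $\nu\ge\nu_0$, $x\ge0$ and $m\in\mathcal M$, and assume* (R). *Then $P\{m(x)\in\mathcal I_n(x)\}\ge1-\delta$. If* (S) *also holds, then*

$$
P\{m(x)\in\mathcal I_n(x),\ |\mathcal I_n(x)|\le A_1\omega_\nu(x)\}\ge1-\delta.
$$

*In that case, for $x<U$, we have $|\hat e_n(x)-e(x)|\le A_1\omega_\nu(x)$ with probability at least $1-\delta$.*

The proofs use the stability of $\omega_\nu$ under bounded changes of $\nu$.

**Lemma 2.1.** *Let $m\in\mathcal M$ and $1\le\nu'\le\nu\le B\nu'$. There is $a=a(K,B)>0$ such that $a\mathcal A_{\nu'}\subset\mathcal A_\nu$. Hence $a\,\omega_{\nu'}\le\omega_\nu\le\omega_{\nu'}$.*

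The next result shows that Theorem 2.1 is sharp at each law that satisfies the assumptions with a margin.

**Theorem 2.2.** *There is $c=c(K)\in(0,1/2)$ with the following property. Let $\nu\ge4K$ and $m\in\mathcal M(K/2,p,L/2)$, and assume* (R) *with $(K/2,40\nu)$ in place of $(K,\nu)$.*

(i) *For each $g\in\mathcal A_\nu$, the curve $\tilde m=m+2cg$ belongs to $\mathcal M$ and satisfies* (R) *with the same censoring law. No test between $m$ and $\tilde m$ has both error probabilities at most $\delta$.*

(ii) *Let $x\ge0$. Suppose that a random interval $\mathcal I$ covers the value of the curve at $x$ with probability at least $1-\delta$, for all curves in $\mathcal M$ satisfying* (R) *with this censoring law. Then, under $m$,*

$$
P\{m(x)\in\mathcal I,\ |\mathcal I|<c\,\omega_\nu(x)\}<1-\delta.
$$

By (i), every point estimator also errs by at least $c|g(x)|$, with probability exceeding $\delta$, under $m$ or under $\tilde m$.

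If $x<U$ and $g\ge-m$ on $[0,x]$, then $x<U_{\tilde m}$, so the lower bound compares two actual MRL values. This is automatic when $\omega_\nu\le m$ on $[0,x]$, in particular for $x\le\tau_\nu$. It also holds at every $x<U$ in the examples of Section 4. In the remaining cases with $x<U$, the two MRL functions differ at $x$ by at least $\min\{2c|g(x)|,e(x)\}$.

The constants do not depend on $x$, $n$, $\delta$, $L$ or the underlying laws. They are large, and we make no claim about numerical performance. The probability statements concern one age at a time.

## 3. Automatic selection of the smoothness bound

The criterion $R$ selects the smoothing weights once $L$ is given. For point estimation, the size of $L$ can be selected too, by the method of Lepski (1990) in the form of Goldenshluger and Nemirovski (1997). We keep $K$ and $p$ fixed.

Let $L_1\le L_2\le\cdots$ be candidate bounds, and put $\delta_r=\delta/\{r(r+1)\}$ and $\nu_r=n/\log(1/\delta_r)$ for $r\ge1$. Let $\mathcal I^{(r)}$ be the interval built with $(L_r,\delta_r)$ if $\nu_r\ge\nu_0$, and $\mathbb R$ otherwise. Take the least $r$ for which $\bigcap_{s\ge r}\mathcal I^{(s)}$ is nonempty, and let $e_n^*(x)$ be a point of this intersection.

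**Theorem 3.1.** *Assume* (R) *and let $x<U$. For each $r$ such that $m\in\mathcal M(K,p,L_r)$, $L_r$ satisfies* (S) *and $\nu_r\ge\nu_0$,*

$$
P\{|e_n^*(x)-e(x)|\le A_1\omega_{\nu_r}(x)\}\ge1-\delta,
$$

*where the modulus is computed with $L_r$.*

Take, for example, $L_r=2^rL$. By Lemma 2.1, a fixed unknown multiplier in the smoothness bound then costs nothing in the rate.

## 4. Examples

We first compute $\omega_\nu$ at all ages for tails in each of the three domains of attraction. Below, $\gamma$ is the extreme value index and $\theta$ measures the amount of censoring.

**Theorem 4.1.** *Fix $m\in\mathcal M$ and a censoring law such that $H\asymp\bar F^{1+\theta}$ on $[0,U)$, with $\theta\ge0$. Suppose that $m'(t)\to\gamma/(1-\gamma)$ as $t\uparrow U$, and that one of the following holds:*

(a) *$-(1+\theta)/2<\gamma<0$, $L$ is a positive constant, and $\rho=(p-1)|\gamma|$;*

(b) *$0\le\gamma<1$, $U=\infty$, $p=2$, and $Lm\asymp\bar F^\rho$ for some $\rho>0$.*

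*Put $q=\nu^{-1/(1+\theta+2\rho)}$ and define $u$ by $\bar F(u)=q$. For all large $\nu$, with constants independent of $\nu$ and $x$,*

$$
\omega_\nu(x)\asymp
\begin{cases}
\dfrac1{\bar F(x)}\left(\dfrac1\nu\displaystyle\int_{q/2}^{\bar F(x)}v^{-2\gamma-\theta}\,dv\right)^{1/2},&0\le x\le u,\\[3mm]
q^\rho\{e(u)+x-u\},&u\le x<U.
\end{cases}
$$

*The lower bounds are attained by nonnegative $g$.*

Conditions (R) and (S) hold here when $K$ and $\nu$ are large enough. Thus, for fixed $\delta$, the following rates are attained, and they are optimal at the laws covered by Theorem 2.2.

*Finite endpoint.* Let the data be uncensored, and in case (a) write $\gamma=-1/\alpha$ with $\alpha>2$. Then $\bar F(t)\asymp(U-t)^\alpha$, and the rate is

$$
n^{-1/2}\max(U-x,h)^{1-\alpha/2},\qquad h=n^{-1/(2p+\alpha-2)}.
$$

Its largest value is $n^{-p/(2p+\alpha-2)}$. The empirical MRL vanishes beyond the sample maximum. At distance $n^{-1/\alpha}$ from $U$, it therefore errs by order $n^{-1/\alpha}$ with probability bounded away from zero. For $\alpha=6$ and $p=2$, smoothness improves $n^{-1/6}$ to $n^{-1/4}$.

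*Fixed age.* The rate is

$$
n^{-1/2},\qquad (\log n/n)^{1/2},\qquad n^{-(1-\gamma+\rho)/(1+\theta+2\rho)},
$$

according as $2\gamma+\theta$ is smaller than, equal to or larger than $1$. For $\gamma>0$, the third range is that of Peng (2001) and Soltane et al. (2015), where the central limit theorem of Stute (1995) does not apply.

*Beyond the data.* If $\gamma>0$, the relative error has order $n^{-\rho/(1+\theta+2\rho)}$ at every $x\ge u$, however large.

Under limited follow-up, $e$ is in general not identified. The modulus then measures how much smoothness reveals about it.

**Theorem 4.2.** *Let $p=2$, let $L$ be constant and let $m\in\mathcal M$. Suppose that $C\equiv t_*$, where $1/K\le F(t_*)\le1-1/K$. For $\nu\ge K$ and $x\ge0$,*

$$
\omega_\nu(x)\asymp(t_*+x)\min\{1,\ \nu^{-1/2}+L(t_*+x)\},
$$

*with constants depending only on $K$. The lower bound is attained by nonnegative $g$.*

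## 5. Proofs

Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K$ and $p$. On $[0,U)$ we have

$$
K^{-1}d\sigma\le d\Lambda\le K\,d\sigma,\qquad |d\log m|\le K\,d\sigma,\qquad m\bar F=m(0)\exp(-\sigma),\tag{5.1}
$$

$$
(g\bar F)'=\bar F\,Dg,\qquad Dm=-1.\tag{5.2}
$$

Since $H/\bar F$ is nonincreasing,

$$
H(s)\ge H(t)\exp\{\Lambda(t)-\Lambda(s)\}\quad(s\le t),\qquad \int_0^t\frac{d\Lambda}{H}\le\frac1{H(t)}.\tag{5.3}
$$

Call an interval a *unit interval* if its $\sigma$-length is $\asymp1$. On such an interval, $m$ is comparable to the ordinary length of the interval, and $\bar F$ varies by a bounded factor. So does $L$ under (S), and so does $H$ on the part inside $[0,\tau_\nu]$ under (R). The points of $[0,\infty)$ within distance $m(t)/(2K)$ of $t<U$ form a unit interval.

*Rescaling at $t$* means replacing $g$ by $g(t+m(t)\,\cdot)/m(t)$, and likewise for $m$. This preserves slopes and $Dg$, and multiplies $p$th derivatives by $m(t)^{p-1}$.

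**Proof of Lemma 2.1.** Constants may also depend on $B$. Let $g\in\mathcal A_{\nu'}$. On $(\tau_{\nu'},\tau_\nu]$ we have $1\le\nu H\le B$, so this interval has bounded $\sigma$-length by (5.3). As $|g(\tau_{\nu'})|\le m(\tau_{\nu'})$ and $|g'|\le1$, it follows that $|g|\lesssim m$ and $|Dg|\lesssim1$ there. Hence $\nu\int_0^{\tau_\nu}(Dg)^2H\,d\sigma\lesssim1$, which proves the inclusion. Also $\mathcal A_\nu\subset\mathcal A_{\nu'}$ by definition. □

**Proof of Theorem 2.1.** We first consider one pair of groups. Put

$$
y=NH,\qquad \tau=\tau_{N/k},\qquad \nu'=N/(4k).
$$

Choose $k$ so that $9/k+14k^{-1/2}\le0.05$ and $4(2k)^{-1/4}\le1/(2K)$. Then choose $\nu_0$ so that $\nu\ge\nu_0$ implies $\nu/20\le N\le\nu$ and $\nu'\ge4K$. In particular $\tau\le\tau_\nu$. Constants in Steps 1–4 depend only on $K$.

*Step 1. The pilot set contains $m$.* Each $Y_i/y$ is a martingale on $[0,\tau]$ with mean $1$ and variance at most $1/k$. The number of $Z$'s in group 1 exceeding $\tau$ is binomial with mean at most $k$. By the inequalities of Doob and Chebyshev, except with probability $9/k$,

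$$
|Y_i/y-1|\le\tfrac12\ \text{ on }[0,\tau]\quad(i=1,2),\qquad \tau_{\nu'}\le T\le\tau.\tag{5.4}
$$

Define

$$
W_i(t)=\int_0^t1_{[Y_i\ge y/2]}\,d(\hat\Lambda_i-\Lambda),\qquad t\le\tau.
$$

This is a martingale with $d\langle W_i\rangle=1_{[Y_i\ge y/2]}\,d\Lambda/Y_i\le2\,d\Lambda/y$ (Andersen et al., 1993, Section IV.1). It equals $\hat\Lambda_i-\Lambda$ when (5.4) holds.

By (5.3), $EW_i(t)^2\le2/y(t)$. Apply Doob's inequality on each set $\{2^rk\le y<2^{r+1}k\}$. Except with probability $\sum_{r\ge0}4(2^rk)^{-1/2}\le14k^{-1/2}$,

$$
|W_1|\le(2y)^{-1/4}\quad\text{on }[0,\tau].\tag{5.5}
$$

From now on assume (5.4) and (5.5). Then $m\in\mathcal C$.

*Step 2. All pilot curves are close to $m$.* At the age where $F=1/K$, condition (R) gives $H\ge1/(4K)\ge1/\nu'$. Thus $\Lambda(T)\ge1/K$, and each $t\le T$ lies in an interval $J\subset[0,T]$ of $\Lambda$-length $1/K$.

For $f\in\mathcal C$ we have $|\Lambda_f-\Lambda|\le2Y_1^{-1/4}$. By the choice of $k$, the $\Lambda_f$-length of $J$ lies between $1/(2K)$ and $3/(2K)$. So $J$ is a unit interval for both curves, and

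$$
f\asymp m\quad\text{on }[0,T].\tag{5.6}
$$

Consequently the $I_j$ are unit intervals, and $s_j\asymp m\,y^{-1/2}$ on $I_j$.

Set $\varepsilon(t)=\exp[-\{\sigma(\tau)-\sigma(t)\}/(4K)]$. By (5.3), $|\Lambda_f-\Lambda|\lesssim\varepsilon$ on $[0,T]$. As in Lemma 2.1, $\sigma(\tau)-\sigma(T)\lesssim1$. Subtract from

$$
f(t)=\int_t^T\exp\{\Lambda_f(t)-\Lambda_f(s)\}\,ds+f(T)\exp\{\Lambda_f(t)-\Lambda_f(T)\}
$$

the same identity for $m$. Using (5.1) and (5.6), we obtain

$$
\frac{|f(t)-m(t)|}{m(t)}\lesssim\int_t^T\varepsilon(s)\exp\{\sigma(t)-\sigma(s)\}\,d\sigma(s)+\exp\{\sigma(t)-\sigma(T)\}\lesssim\varepsilon(t).\tag{5.7}
$$

*Step 3. The error in the estimated operator.* For a signed measure $\eta$ on $(0,T]$, put

$$
\|\eta\|_*^2=\sum_js_j^{-2}\sup_{t\in I_j}\eta((t_{j-1},t])^2.
$$

Our weights are exactly the functions of the form $\varphi(t)=\mu_j([t,t_j])$ on $I_j$, where $\mu_j$ is a finite signed measure on $I_j$. Moreover $\|\varphi\|^2=\sum_js_j^2|\mu_j|(I_j)^2$. Fubini's theorem and the Cauchy–Schwarz inequality give

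$$
\Big|\int\varphi\,d\eta\Big|\le\|\varphi\|\,\|\eta\|_*.\tag{5.8}
$$

We claim that, outside a further event of probability $0.025$,

$$
\sup_{g\in\mathcal C-\mathcal C}\|g\,dW_1\|_*\lesssim1.\tag{5.9}
$$

Consider the deterministic blocks $B_i=\{t\in(0,\tau]:i\le\sigma(\tau)-\sigma(t)<i+1\}$, $i\ge0$. For each nonempty $B_i$, let $m_i,y_i$ be the values of $m,y$ at its right end. Cut it into $r_i=\lceil\exp(i/(4K))\rceil$ pieces of equal $\sigma$-length, and let $O_{il}$ be the oscillation of $W_1$ on the closure of piece $l$. Doob's inequality gives $EO_{il}^2\lesssim1/(r_iy_i)$. Therefore

$$
\xi_i=y_i^{1/2}r_i^{-1}\sum_lO_{il}
$$

satisfies $E\xi_i^2\lesssim1/r_i$. Since $\sum_i1/r_i\lesssim1$, Markov's inequality gives $\sum_i\xi_i^2\lesssim1$ with probability at least $0.975$.

Let $g\in\mathcal C-\mathcal C$. By (5.7) and $|g'|\le K$, both the supremum of $|g|$ and the variation of $g$ are $O(m_i/r_i)$ on the part of any piece that lies in $[0,T]$. Integration by parts on each piece shows that

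$$
\Big|\int_Jg\,dW_1\Big|\lesssim m_iy_i^{-1/2}\xi_i
$$

for every interval $J\subset B_i\cap[0,T]$. Each $I_j$ meets boundedly many $B_i$, and conversely. This proves (5.9).

*Step 4. Coverage.* Define $\Phi$ like $\Phi_i$, with $\Lambda$ in place of $\hat\Lambda_i$. By (5.2),

$$
\Phi(f,\varphi)=f(x)-\int_0^T\varphi\,D(f-m)\,dt,
$$

so $\Phi(m,\varphi)=m(x)$. By (5.8) and (5.9), simultaneously for all $f,\tilde f\in\mathcal C$ and all $\varphi$,

$$
\big|\{\Phi_1(f,\varphi)-\Phi_1(\tilde f,\varphi)\}-\{\Phi(f,\varphi)-\Phi(\tilde f,\varphi)\}\big|\lesssim\|\varphi\|.\tag{5.10}
$$

The weight $\hat\varphi$ exists. This is clear if $\inf R>0$. If $\inf R=0$, then $R(0)=0$, because the residual measures are $\|\cdot\|_*$-bounded over $\mathcal C$. Now (5.10) gives $|\Phi(f_0,\hat\varphi)-m(x)|\lesssim R(\hat\varphi)$.

Condition on a realization of group 1 that satisfies its part of the preceding events. Then $\int_0^T\hat\varphi f_0\,dW_2$ has mean zero and variance at most

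$$
2\int_0^T\hat\varphi^2f_0^2\,\frac{d\Lambda}y\lesssim\|\hat\varphi\|^2.
$$

It is therefore $O(\|\hat\varphi\|)$, except with probability $0.025$. When (5.4) holds, it equals $\Phi_2(f_0,\hat\varphi)-\Phi(f_0,\hat\varphi)$. Hence, for a suitable $A=A(K)$, the interval (1.2) covers $m(x)$ on an event of probability at least $0.9$. Steps 5 and 6 take place on this event and use (S).

*Step 5. Passing from the norm $\|\cdot\|_*$ to the modulus.* By (5.6), there is $A_2=A_2(K)$ such that $\mathcal C-\mathcal C$ is contained in

$$
\mathcal G=\{g:\ |g^{(p)}|\le2L,\ |g'|\le K,\ |g|\le A_2m\text{ on }[0,T]\}.
$$

We prove that

$$
g\in\mathcal G,\quad\|Dg\,dt\|_*\le1\quad\Longrightarrow\quad|g(x)|\lesssim\omega_\nu(x).\tag{5.11}
$$

The hypothesis controls only integrals of $Dg$, so we must remove its oscillations without losing smoothness.

Call $h$ *nearly admissible* if $|h^{(p)}|\lesssim L$ and $|h'|\lesssim1$ on $[0,\infty)$, $|h|\lesssim m$ on $[0,T]$, and $\int_0^T(Dh)^2y\,d\sigma\lesssim1$. Since $T\ge\tau_{\nu'}$, a fixed multiple of such an $h$ lies in $\mathcal A_{\nu'}$. Thus $|h(x)|\lesssim\omega_\nu(x)$ by Lemma 2.1.

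Append an interval $I_{\ell+1}=(T,t_{\ell+1}]$ of $\sigma$-length $1$. For $1\le j\le\ell$, define on $J_j=[t_{j-1},t_{j+1}]$

$$
\psi_j=\bar F(t_j)/\bar F,\qquad u_j=g-g(t_j)\psi_j.
$$

Then $Du_j=Dg$. Rescale at $t_j$, so that $J_j$ has length $\asymp1$, and $m\asymp1$ and $|g|\lesssim1$ on it. The rescaled $p$th derivatives of $m$ and $g$ are $O(b_j)$, where $b_j$ is the value of $L(t_j)m(t_j)^{p-1}$ before rescaling. Let $a_j$ be the supremum of the rescaled integrals $|\int_JDg|$ over intervals $J\subset J_j\cap[0,T]$. The hypothesis gives

$$
\sum_jy(t_j)a_j^2\lesssim1,\tag{5.12}
$$

and in particular $a_j\lesssim1$. By (5.2), $u_j=\psi_j\int_{t_j}^{\cdot}\psi_j^{-1}Dg$. The functions $\psi_j^{\pm1}$ and their first derivatives are bounded. Integration by parts gives the first of the bounds

$$
|u_j|\lesssim a_j\ \text{ on }J_j\cap[0,T],\qquad |u_j|+|u_j'|\lesssim1\ \text{ on }J_j,\tag{5.13}
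$$

and the second follows from the definition of $u_j$.

Write $|h|_r$ for the largest essential supremum of $|h|,\dots,|h^{(r)}|$ on the rescaled $J_j$. Suppose first that $b_j\le\max(1,a_j)$. Let $P$ and $Q$ be the Taylor polynomials of degree $p-1$ of $m$ and $g$ at $t_j$. Then $|m-P|_p+|g-Q|_p\lesssim b_j\lesssim1$. Thus $P$ and $Q$ are bounded, and $|m|_p+|1/m|_p+|g|_p\lesssim1$. With $\Pi=PQ'-(1+P')Q$, it follows that

$$
|mDg-\Pi|_{p-1}\lesssim b_j.
$$

Since $m$ is Lipschitz, the integrals of $\Pi$ over subintervals of $I_j$ are $O(a_j+b_j)$. Norms on polynomials of degree less than $2p$ are equivalent, so $|Dg|_{p-1}\lesssim a_j+b_j$. The equation $u_j'=\lambda u_j+Dg$, with $u_j(t_j)=0$ and $|\lambda|_{p-1}\lesssim1$, then gives $|u_j|_p\lesssim a_j+b_j$.

Suppose instead that $b_j>\max(1,a_j)$. The Landau–Kolmogorov inequality on an interval, applied to the bounded functions $m'$ and $g'$, gives

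$$
|m^{(i)}|+|g^{(i)}|\lesssim b_j^{(i-1)/(p-1)},\qquad1\le i\le p.
$$

By (5.1), $\psi_j'=(1+m')\exp\{\sigma-\sigma(t_j)\}$. By induction, $\psi_j^{(i)}$ is a sum of bounded multiples of products $\prod_rm^{(i_r)}$ with $i_r\ge1$ and $\sum_r(i_r-1)\le i-1$. Hence $|u_j|_p\lesssim b_j$.

Let $S=\{j:b_j>a_j\}$. The two cases together show that

$$
|u_j|_p\lesssim b_j\quad(j\in S),\qquad |Dg|\lesssim a_j\ \text{ on }J_j\quad(j\notin S).\tag{5.14}
$$

Return to the original scale. Let $\zeta_j$ be an affine copy of a fixed smooth step, equal to $1$ before $t_j$ and to $0$ after $t_{j+1}$. Put $\zeta_0=0$ and $\chi_j=\zeta_j-\zeta_{j-1}$. Then $\chi_j$ is supported in $J_j$, and $\sum_j\chi_j=1$ on $[0,T]$. Define

$$
\tilde g=g-\sum_{j\in S}\chi_ju_j.
$$

On $[0,T]$,

$$
D\tilde g=\sum_{j\notin S}\chi_jDg-\sum_{j\in S}\chi_j'u_j,
$$

and the term with index $j$ is $O(a_j)$. By (5.12)–(5.14) and (S), $\tilde g$ is nearly admissible.

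It remains to bound $|u_j(x)|$ for the at most two indices $j\in S$ with $\chi_j(x)\ne0$. Rescale again at $t_j$. A smooth bump centred at $x$, of height $a_j$ and half-width $m(x)/(2K)$, is nearly admissible by (5.12) and $a_j<b_j$. If $x\le T$, then (5.13) finishes the argument.

If $d=x-T>0$, interpolate $u_j$ at $p$ equally spaced nodes in $I_\ell$, ending at $T$ and with spacing $\asymp d$. This gives $|u_j(x)|\lesssim a_j+b_jd^p$. The slope bound gives $|u_j(x)|\lesssim a_j+d$. A second bump centred at $x$, of height $\min(b_jd^p,d)$ and half-width $\min\{d,m(x)/(2K)\}\asymp d$, vanishes on $[0,T]$ and is nearly admissible. Up to a constant, the sum of the two heights dominates $|u_j(x)|$. This proves (5.11).

*Step 6. Length.* Let $|\cdot|_{\mathcal G}$ be the Minkowski functional of the convex symmetric set $\mathcal G$ on its linear span $V$. By (5.11) and homogeneity,

$$
|g(x)|\lesssim\omega_\nu(x)\{|g|_{\mathcal G}+\|Dg\,dt\|_*\},\qquad g\in V.
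$$

Identify $Dg\,dt$ with its primitives on the $I_j$. These lie in the product $\mathcal E$ of the spaces of continuous functions on $[t_{j-1},t_j]$ that vanish at $t_{j-1}$, normed as in $\|\cdot\|_*$.

By the Hahn–Banach theorem, the functional $(g,Dg\,dt)\mapsto g(x)$ extends to $V\times\mathcal E$ with the same bound. By the Riesz theorem, its component on $\mathcal E$ is given by measures $\mu_j$, hence by a weight $\varphi$ as in Step 3. Therefore

$$
\|\varphi\|\lesssim\omega_\nu(x),\qquad \sup_{g\in\mathcal G}\Big|g(x)-\int_0^T\varphi\,Dg\,dt\Big|\lesssim\omega_\nu(x).
$$

With (5.10), this gives $R(\hat\varphi)\le2R(\varphi)\lesssim\omega_\nu(x)$.

*Step 7. Medians.* The $M$ pairs are independent, and each has a good event of probability at least $0.9$. By Hoeffding's inequality, more than half of these events occur, except with probability $\exp(-0.32M)\le\delta$. The two medians then lie on opposite sides of $m(x)$. Under (S), both are also within $O(\omega_\nu(x))$ of it. □

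**Proof of Theorem 2.2.** Take $a=a(K,40)\le1$ from Lemma 2.1, and put

$$
\kappa=1/(8K^2),\qquad 2c=a\kappa,\qquad h=ag\in\mathcal A_{40\nu},\qquad \tau=\tau_{40\nu},\qquad \eta=1/(40\nu).
$$

Clearly $\tilde m=m+\kappa h\in\mathcal M$. A tilde will mark quantities under $\tilde m$. On $[0,\tau]$ we have $\tilde m\ge m/2$ and $\tilde\lambda-\lambda=\kappa Dh/\tilde m$. Since $|Dh|\le2K$, the function $w=\tilde\lambda/\lambda-1$ satisfies $|w|\le2K\kappa|Dh|\le1/2$.

Collapse all outcomes with $Z>\tau$ to one point. The Kullback–Leibler divergence between the two resulting laws of one observation is

$$
\int_0^\tau\{w-\log(1+w)\}H\,d\Lambda\le4K^3\kappa^2\int_0^\tau(Dh)^2H\,d\sigma\le\eta.
$$

Their squared Hellinger distance $\int(\sqrt{dP}-\sqrt{d\tilde P})^2$ is thus at most $\eta$. As $P(Z>\tau)\le\eta$, we obtain $\tilde P(Z>\tau)\le4\eta$. For the full observation, the squared Hellinger distance is at most $\eta+\eta+4\eta$, so the affinity is at least $1-3\eta$. By Le Cam's inequality, the two errors of any test sum to at least

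$$
\tfrac12(1-3\eta)^{2n}\ge\tfrac12\exp(-12n\eta)=\tfrac12\delta^{0.3}>2\delta.
$$

We next verify (R) for $\tilde m$. Since $4\eta<1/\nu$, we have $\tilde\tau_\nu\le\tau$. By the Cauchy–Schwarz inequality and (5.3), on $[0,\tau]$,

$$
|\tilde\Lambda-\Lambda|\le2\kappa\Big(\eta\int_0^\tau\frac{d\sigma}H\Big)^{1/2}\le2\kappa\sqrt K\le\frac1{8K}.
$$

The ratio inequality assumed for $m$ therefore holds for $\tilde m$ up to the factor $\exp\{-1/(4K)-1/8\}>1/2$. This gives the second part of (R). At the age where $F=2/K$, we have $\tilde F\ge1/K$ and $\tilde H\ge1/(4K)\ge1/\nu$. This gives the first part, and proves (i).

For (ii), choose $g\in\mathcal A_\nu$ with $g(x)\ge\omega_\nu(x)/2$. If the conclusion failed, the test that chooses $m$ exactly when $\tilde m(x)\notin\mathcal I$ would have both errors at most $\delta$. □

**Proof of Theorem 3.1.** Condition (R) persists when $\nu$ is lowered to any value at least $4K$, because $H\ge1/(4K)$ where $F=1/K$. Apply Theorem 2.1 and a union bound. With probability at least $1-\delta$, all $\mathcal I^{(s)}$ with $s\ge r$ contain $e(x)$, and $|\mathcal I^{(r)}|\le A_1\omega_{\nu_r}(x)$. The selected index is then at most $r$, so $e_n^*(x)\in\mathcal I^{(r)}$. □

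**Proof of Theorem 4.1.** Constants may now depend on $m$, $L$ and the censoring law. In case (a), $m'-\gamma/(1-\gamma)=O(U-t)=O(m)$. In case (b), the same difference is bounded by

$$
\int_t^\infty L\,ds\lesssim\bar F(t)^\rho.\tag{5.15}
$$

In both cases it is $d\Lambda$-integrable. Since $d\log m/d\Lambda=m'/(1+m')$, we obtain

$$
m\asymp\bar F^{-\gamma},\qquad Lm^{p-1}\asymp\bar F^\rho.
$$

Interpolation on unit intervals gives $m^{i-1}|m^{(i)}|\lesssim1$ for $1\le i\le p$. Also $\nu H(u)\asymp q^{-2\rho}\to\infty$, so $u<\tau_\nu$ for large $\nu$.

*Upper bounds.* Let $g\in\mathcal A_\nu$ and rescale at $u$. On $[-1/(2K),0]$ we have $\|Dg\|_2\lesssim q^\rho$. The Taylor polynomial $Q$ of degree $p-1$ at $0$ differs from $g$ by $O(q^\rho)$ in $C^1$, so $\|DQ\|_2\lesssim q^\rho$.

The rescaled hazard converges uniformly to $\lambda_0(t)=1/(1-\gamma+\gamma t)$. The solutions of $Q'=\lambda_0Q$ are the multiples of $(1-\gamma+\gamma t)^{1/\gamma}$, or of $\exp t$ if $\gamma=0$. Under (a) or (b), no nonzero solution is a polynomial of degree less than $p$. By finite dimensionality, the coefficients of $Q$ are $O(q^\rho)$. On the original scale,

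$$
|g^{(i)}(u)|\lesssim q^\rho m(u)^{1-i},\qquad0\le i<p.
$$

For $x\ge u$, the upper bound follows from Taylor's formula in case (a), where $U-u\asymp m(u)$, and from (5.15) in case (b).

For $x\le u$, put $\mathcal V=\int_{q/2}^{\bar F(x)}v^{-2\gamma-\theta}dv$. By (5.2) and the Cauchy–Schwarz inequality,

$$
\bar F(x)|g(x)|\le q|g(u)|+\Big(\int_x^u\frac{m^2\bar F^2}{\nu H}\,d\sigma\Big)^{1/2}\lesssim q^{1-\gamma+\rho}+(\mathcal V/\nu)^{1/2}.
$$

The square of the first term is $q^{1-2\gamma-\theta}/\nu\lesssim\mathcal V/\nu$, as required.

*Lower bound for $x\ge u$.* Let $\chi$ be a smooth step rising from $0$ to $1$ on $[u-m(u)/(2K),u]$. Take $g=q^\rho m(u)\chi$ in case (a), and $g=q^\rho\int_0^{\cdot}\chi$ in case (b). Then $g(x)$ has the required order, $|g'|\lesssim q^\rho$ and $|g^{(p)}|\lesssim L$. Write $z=\bar F/q$. On the support of $g$ in $[0,U)$, we have $z\lesssim1$ and

$$
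|g|/m+|Dg|\lesssim q^\rho\beta(z),
$$

where $\beta(z)=z^\gamma$ in case (a) and $\beta(z)=1+|\log z|$ in case (b). The integral in the definition of $\mathcal A_\nu$, multiplied by $\nu$, is at most a constant times

$$
\int_0^{O(1)}\beta(z)^2z^\theta\,dz,
$$

which is finite because $2\gamma+\theta>-1$. On $[0,\tau_\nu]$ we have $z\gtrsim q^{2\rho/(1+\theta)}$, so $|g|\lesssim m$ there. A fixed multiple of $g$ thus belongs to $\mathcal A_\nu$.

*Lower bound for $x\le u$.* Define $u'$ by $\bar F(u')=q/2$. Let $0\le\chi\le1$ be a smooth cutoff, equal to $1$ on $[x,u']$, that falls to $0$ over the lengths $m(x)/(2K)$ and $m(u')/(2K)$ on the two sides. Restrict it to $[0,\infty)$, and put

$$
h=(\nu\mathcal V)^{-1/2}\chi\bar F^{-\gamma-\theta},\qquad g(t)=\frac1{\bar F(t)}\int_t^U\bar Fh\,ds,
$$

both being zero to the right of the support of $\chi$. Then $g\ge0$, $Dg=-h$, and

$$
\nu\int h^2H\,d\sigma\lesssim1,\qquad \bar F(x)g(x)\asymp(\mathcal V/\nu)^{1/2}.
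$$

On the support of $\chi$ we have $\mathcal V\gtrsim\bar F^{1-2\gamma-\theta}$ and $\bar F\gtrsim q$. Hence, for $0\le i<p$,

$$
m^i|h^{(i)}|\lesssim(\nu q^{1+\theta})^{-1/2}=q^\rho.
$$

It follows that $|g|\lesssim q^\rho m$. Differentiating $g'=\lambda g-h$ gives $m^{i-1}|g^{(i)}|\lesssim q^\rho$ for $1\le i\le p$. On the support of $g$ we have $q^\rho\lesssim\bar F^\rho\asymp Lm^{p-1}$. Again a fixed multiple of $g$ belongs to $\mathcal A_\nu$. □

**Proof of Theorem 4.2.** Here $\tau_\nu=t_*$, and $[0,t_*]$ is a unit interval. Change the time unit so that $t_*=1$.

Every $g\in\mathcal A_\nu$ satisfies $|g(x)|\lesssim1+x$. This gives the upper bound when $L>1$. When $L\le1$, Taylor expansion on $[0,1]$ yields

$$
m(t)Dg(t)=m(0)g'(0)-\{1+m'(0)\}g(0)-g'(0)t+O(L).
$$

The left side has $L^2$ norm $O(\nu^{-1/2})$. Therefore $|g(0)|+|g'(0)|\lesssim\nu^{-1/2}+L$, and the upper bound follows from $|g''|\le L$.

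For the lower bound, a fixed multiple of $\nu^{-1/2}(1+t)$ lies in $\mathcal A_\nu$. If $L>0$, consider also $g=\min(1,L)/\bar F$ on $[0,1]$. Continue it as a $C^1$ function with $g''=L$ on $[1,1+1/L]$ and $g''=0$ afterwards. On $[0,1]$ we have $Dg=0$ and $|(1/\bar F)''|\lesssim1+L$, so a fixed multiple of $g$ lies in $\mathcal A_\nu$. Finally, $g\ge0$ and $g(x)\gtrsim(1+x)\min\{1,L(1+x)\}$. □
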